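# On the number of Boolean threshold functions with minimum specification number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The specification number of a Boolean threshold function is the least number of points whose values distinguish it from all other threshold functions. For functions of $n$ variables it is at least $n+1$. We prove that, as $n\to\infty$, the number of functions attaining this bound is $n^{-2+o(1)}2^{n^2}/n!$, and is at least a constant multiple of $n^{-2}2^{n^2}/n!$. Thus a proportion $n^{-2+o(1)}$ of all threshold functions have minimum specification number.

*Keywords:* Boolean threshold function; Specification number; Simplicial chamber

## 1. Introduction

In learning with a teacher [3], a concept is taught by presenting labelled examples that exclude all other concepts in its class. We consider *threshold functions*, i.e. functions on $\{0,1\}^n$ whose true and false points can be separated by a hyperplane. The least number of examples needed to teach such a function is its *specification number*. This number is always at least $n+1$ [4, 2], and we write $\mathcal T_n$ for the set of functions for which equality holds.

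Anthony, Brightwell and Shawe-Taylor [2] showed that $\mathcal T_n$ contains the linear read-once functions depending on all their variables, and conjectured that it contains nothing else. Counterexamples appeared in [7]. Lozin, Zamaraev, Zamaraeva and Zolotykh [8] then proved that extension on a variable maps positive functions in $\mathcal T_n$ into $\mathcal T_{n+1}$, and that symmetric variables extension does so whenever its result is threshold. Anthony [1] explained these operations geometrically and settled the question of [8] about a further operation. Each of these operations offers polynomially many choices, so from finitely many initial functions they produce only $2^{O(n\log n)}$ members of $\mathcal T_n$.

In the present paper, we determine the size of the whole class up to a factor $n^{o(1)}$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $\varepsilon>0$ and all sufficiently large $n$,*
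$$c\,n^{-2}\,\frac{2^{n^2}}{n!}\le|\mathcal T_n|\le n^{-2+\varepsilon}\,\frac{2^{n^2}}{n!}.$$

Xie [13] proved that there are $(2+o(1))2^{n^2}/n!$ threshold functions in total. Hence a uniformly random threshold function has minimum specification number with probability $n^{-2+o(1)}$.

The proof counts simplicial chambers of a hyperplane arrangement, and it adapts several known ideas. Lemmas 1 and 2 follow the net method of Rudelson and Vershynin [10] and Tikhomirov's inversion of randomness [12]. Lemma 3 is an approximate version of theorems of Odlyzko [9] and Kahn, Komlós and Szemerédi [6]. Lemma 5 uses the deletion method of Rödl, Ruciński and Janson (see [5]). Finding a simplicial cell from a lowest crossing, as in Lemma 8, is classical (see [11]).

Section 2 contains the preliminaries. Sections 3 and 4 develop the tools, and Sections 5 and 6 prove the two bounds. Open problems are discussed in Section 7.

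## 2. Preliminaries

Throughout, $n$ is sufficiently large, $d=n+1$, $N=2^n$ and $\Lambda=\binom Nn\sim2^{n^2}/n!$. The positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but never on $n$ or on the scales denoted by $D,L,\sigma$. A quantity is *negligible* if it is $O(\exp(-n^c))$.

For a matrix $Z$, put $s_{\min}(Z)=\min_{|\alpha|=1}|Z\alpha|$ and $\operatorname{vol}Z=\det(Z^TZ)^{1/2}$. Lebesgue measure is denoted by $\operatorname{mes}$.

### 2.1. Chambers and random sign vectors

Consider the arrangement of the $N$ hyperplanes $x^\perp$, where $x\in\{\pm1\}^d$ is a *sign vector*. We identify the hyperplane $x^\perp$ with $\pm x$. The following correspondence goes back to Zuev.

**Theorem 2** ([1, Theorems 3.3 and 8.1]). *The functions in $\mathcal T_n$ are in bijection with the simplicial chambers of this arrangement, i.e. the chambers with $n+1$ facets.*

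Random sign vectors and matrices are always uniformly distributed.

**Theorem 3** ([10, Theorem 4.1]). *For fixed $k\ge1$ and every $s>0$, the distance from a random sign vector to the span of $d-k$ further independent random sign vectors is less than $s$ with probability at most $C_ks^k+e^{-c_0n}$. Here $c_0>0$ is absolute.*

A random sign matrix with both dimensions $n+O(1)$ has norm at most $C_0\sqrt n$ with probability $1-e^{-cn}$, where $C_0$ is absolute [10, Proposition 2.3]. We always restrict to this event. We also use Esseen's inequality [10, Lemma 3.4] for a random vector $Y\in\mathbb R^k$:
$$\sup_u\mathbb P(|Y-u|\le1/D)\le C_kD^{-k}\int_{|\tau|\le D}|\mathbb Ee^{i\tau\cdot Y}|\,d\tau .$$

### 2.2. Vertices and Gale matrices

A *vertex* is a set $A=\{a_1,\dots,a_n\}$ of linearly independent hyperplanes of the arrangement. By Theorem 3 there are $(1-o(1))\Lambda$ vertices, and a random vertex may be modelled, with negligible error, by a random $n\times d$ sign matrix. We use the following notation:

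- $v$ is a unit vector orthogonal to all $a_i$, and $t_x=Nx\cdot v$ is the *offset* of $x$;
- $\xi_1,\dots,\xi_n\in v^\perp$ is the basis dual to $a_1,\dots,a_n$, and $e_i=\xi_i/|\xi_i|$;
- $U_I=\{w:a_i\cdot w=0\text{ for all }i\notin I\}$ for $I\subseteq[n]$.

Given $y_1,\dots,y_k$ outside $A$, let $x_1,\dots,x_m$ be the list $a_1,\dots,a_n,y_1,\dots,y_k$. Its *Gale matrix* $G$ has rows $g_i=(y_1\cdot\xi_i,\dots,y_k\cdot\xi_i)$ for $i\le n$, followed by minus the identity matrix. Put $b=-(t_{y_1},\dots,t_{y_k})$, and $\xi_i=0$ for $i>n$. Then
$$\sum_i g_ix_i^T=bv^T/N.\tag{1}$$
A point $w$ with $w\cdot v=1$ has *slacks* $s_i=Nx_i\cdot w$. The slack vectors are exactly the solutions of $\sum s_ig_i=b$, and $w=v+N^{-1}\sum s_i\xi_i$.

## 3. Approximate linear dependencies

In this section $B$ is a random $n_1\times n_2$ sign matrix with $n_1,n_2=n+O(1)$, and $M\ge1$ is fixed.

**Definition 1.** An $m\times k$ matrix $G$ with rows $g_i$, where $k\le M$, is an *$M$-frame* if $\sum|g_i|\le Mm$ and, for every unit vector $\alpha$, at least $m/M$ rows satisfy $|g_i\cdot\alpha|\ge1/M$. It is a *$D$-dependency* of $B$ if $n_1\le m\le\min(n_1,n_2)+M$ and $\|X^TG\|\le1/D$ for some $X$ obtained from $B$ by appending rows with entries in $\{0,\pm1\}$.

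Both properties survive rotations of the rows and their orthogonal projection onto a subspace. For each $\alpha$, at least $m/(2M)$ of the indicated rows also satisfy $|g_i|\le2M^2$. Hence
$$\sum_i\sin^2(g_i\cdot\tau)\ge cm|\tau|^2\qquad\text{for }|\tau|\le\tau_0:=1/(2M^2).$$
Call $G$ *$(\beta,D)$-flat* if this sum exceeds $\beta m$ for $\tau_0\le|\tau|\le D$.

**Lemma 1.** *Fix $0<\beta\le1$. Let $\tau_0/2\le D\le e^{\beta n/(3M)}$, $\rho=1/(D\sqrt n)$ and $\mathcal S\subseteq\mathbb R^{m\times k}$. The probability that some $(\beta,D)$-flat $M$-frame $G$ with $G+[-\rho,\rho]^{m\times k}\subseteq\mathcal S$ is a $D$-dependency is at most $C^n\rho^{k(n_2-m)}\operatorname{mes}\mathcal S$, where $C$ depends only on $M$.*

**Proof.** Partition the space into cubes of side $\rho$. At most $\rho^{-mk}\operatorname{mes}\mathcal S$ cubes contain a flat frame of the stated kind. Fix one such frame $G_0$ in each. If the cube contains a $D$-dependency, then $\sum_\zeta D^2|G_0^T\zeta|^2\le Cn$, where $\zeta$ runs over the columns of $X$.

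Fix the appended rows, in at most $3^{Mn_2}$ ways. Since $|\cos t|\le e^{-(\sin^2t)/2}$, Esseen's inequality shows that $G_0^T\zeta$ lies in any given ball of radius $1/D$ with probability at most
$$CD^{-k}(n^{-k/2}+D^ke^{-\beta m/2})\le C\rho^k.$$
Summing over a lattice of balls gives $\mathbb E\exp(-D^2|G_0^T\zeta|^2)\le C\rho^k$. By independence of the columns and Markov's inequality, each cube contributes at most $C^n\rho^{kn_2}$. □

**Lemma 2.** *There is $\beta=\beta(M)>0$ such that, with probability $1-e^{-cn}$, for all $1\le D\le e^{\beta n/(3M)}$ every $M$-frame that is a $D$-dependency is $(\beta,D)$-flat.*

**Proof.** By projecting, assume $k=1$. Let $\tau\in[\tau_0,D]$ be the first point where flatness fails. Choose $D'=2^j\tau_0$, $j\ge-1$, with $D'<\tau\le2D'$. Then $G$ is a $(\beta,D')$-flat $D'$-dependency.

Round $\tau$ up to a multiple of $1/n$. Throughout the cube of Lemma 1 for $D'$, we have $\sum|g_i|\le2Mm$ and $\sum\sin^2(\tau g_i)\le2\beta m$. These inequalities define a set of measure at most
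$$\Big(e^{2M+2}\int_{\mathbb R}e^{-|g|-\sin^2(\tau g)/\beta}\,dg\Big)^m .$$
The integral tends to zero with $\beta$, uniformly for $\tau\ge\tau_0$. There are at most $2^n$ choices of $(\tau,D')$, and $\rho^{n_2-m}\le2^n$. Lemma 1 completes the proof. □

Call a unit vector *$a$-compressible* if it is within distance $a$ of an *$an$-sparse* vector, one with at most $an$ nonzero coordinates. If a unit vector $\mu$ is not $a$-compressible, then $\sqrt n\mu$ is an $M(a)$-frame [10, Lemma 2.5].

**Claim 1.** *There is an absolute $a_0>0$, and for each $t>0$ there is $0<a\le a_0$, such that the following hold with probability $1-e^{-cn}$.*

1. *If $\mu$ is $a_0$-compressible, then $B^T\mu$ has distance at least $a_0\sqrt n$ from all $a_0n$-sparse vectors.*
2. *If $|\mu|\le1/t$, $\mu/|\mu|$ is $a$-compressible and $B^T\mu$ is within distance $1$ of a sign vector, then $\mu$ is within $t$ of a coordinate vector or its negative.*

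**Proof.** Let $\zeta$ be a column of $B$. For a fixed unit $\mu$, the Paley–Zygmund inequality gives $\mathbb P(|\mu\cdot\zeta|\ge1/2)\ge3/16$. For a fixed bounded $\mu$ that is $t/2$-far from the signed coordinate vectors,
$$\mathbb E((\mu\cdot\zeta)^2-1)^2=(|\mu|^2-1)^2+2\Big(|\mu|^4-\sum\mu_i^4\Big)\ge c,$$
so the same inequality gives $\operatorname{dist}(\mu\cdot\zeta,\{\pm1\})\ge c$ with probability at least $c$.

In either case, linearly many columns have the property with probability $1-e^{-cn}$. The vectors in question have $O(a)$-nets of size $\exp(O(a\log(1/a))n)$, with $a_0$ in place of $a$ in part 1. A union bound and $\|B\|\le C_0\sqrt n$ prove both parts. □

**Lemma 3.** *Fix $\gamma>0$, and let $B$ have size $(d-K)\times d$, where $K\ge K_0(\gamma)$ is fixed. With probability $1-e^{-cn}$, every sign vector other than the rows and their negatives has distance at least $\theta=e^{-\gamma n}$ from the row space.*

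**Proof.** Choose $t\le a_0/2$ with $(C_0t)^2\le a_0$, and take $a$ from Claim 1. We may assume that $\gamma$ is small.

Suppose $|z-B^T\mu|<\theta$ for some nonzero $z\in\{0,\pm1\}^d$. Then $|\mu|\ge c/\sqrt n$. If $\mu/|\mu|$ is not $a$-compressible, then $\sqrt n(\mu,-1)/|\mu|$ is an $M$-frame with $M$ absolute, and a $\theta^{-1/2}$-dependency. By Lemmas 1 and 2, with $\mathcal S=\{\sum|g_i|\le2Mm\}$, this has probability at most $e^{-cn}+C^n\theta^{(K-1)/2}$. For large $K$, we may therefore assume that all such $\mu/|\mu|$ are $a$-compressible.

Now let $|y-B^T\mu|<\theta$ for a sign vector $y$. By Claim 1, $|\mu|\le2/a_0$ and, after changing the sign of $y$ if necessary, $\mu$ is within $t$ of some coordinate vector. Let $y'$ be the corresponding row. Then $z=(y-y')/2$ is $a_0n$-sparse and within $\theta$ of the row space. If $z\ne0$, the preceding paragraph and Claim 1(1) give $\theta\ge c$, a contradiction. □

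**Lemma 4.** *Let $B$ have size $(d-K)\times d$ with $K$ fixed, and let $V=\ker B$. Let $z_x$ be the projection of a random sign vector $x$ onto $V$. Put $\bar z=z_x+e^{-\sqrt n}\zeta$, with $\zeta$ an independent standard Gaussian vector in $V$. With probability $1-e^{-cn}$ over $B$, we have $\dim V=K$, and the density $\varrho$ of $\bar z$ is $C$-Lipschitz and satisfies*
$$\varrho(z)\le Ce^{-c|z|^2}\ \text{ for all }z,\qquad\varrho(z)\ge c\ \text{ for }|z|\le4.$$

**Proof.** The dimension follows from Theorem 3. Write $z_x=\sum x_ip_i$, where $\sum p_ip_i^T$ is the identity on $V$. By Claim 1(1) for $B^T$, the rows $\sqrt n\,p_i$ form an $M$-frame. It is an exact dependency of $B^T$, so Lemma 2 gives
$$\prod_i|\cos(p_i\cdot\tau)|\le e^{-c\min(|\tau|^2,n)}\qquad\text{for }|\tau|\le e^{cn}.$$
The Gaussian factor controls larger $\tau$. Fourier inversion therefore bounds $\varrho$ and its gradient. Together with Hoeffding's tail bound, this gives the upper estimate.

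The displayed bound persists if we omit the at most $K\sqrt n$ terms with $|p_i|>n^{-1/4}$. By Taylor expansion and Fourier inversion, the remaining smoothed sum has density uniformly within $o(1)$ of a Gaussian density with covariance eigenvalues in $[c,1]$. The omitted sum is independent of it and has length at most $2\sqrt K$ with probability at least $3/4$. This gives the lower estimate. □

The last lemma of this section says that most tuples of rows of a dependency avoid a prescribed set of small measure, even one that depends on the other rows.

**Definition 2.** An *$\varepsilon$-test of size $\pi$* consists of a set $\mathcal C\subseteq(\mathbb R^k)^r$ of measure at most $\pi$ and functions $f_1,\dots,f_m:\mathcal C\times\mathbb R^k\to[0,\infty]$ such that, for all $g_1,\dots,g_m$,
$$\operatorname{mes}\Big\{\Gamma\in\mathcal C:\sum_if_i(\Gamma,g_i)>1\Big\}\le\varepsilon\pi .$$
An $r$-tuple $J$ of distinct indices *fails* for $G$ if $g_J\in\mathcal C$ and $\sum_{i\notin J}f_i(g_J,g_i)>2$. The matrix $G$ *$\alpha$-passes* if, after deleting at most $\alpha m$ indices from consideration for $J$, at most $\alpha\pi m^r$ tuples fail.

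**Lemma 5.** *For all $M,r,\alpha$ there is $\varepsilon>0$ with the following property. Given at most $M^n$ $\varepsilon$-tests, with probability $1-e^{-cn}$ every $M$-frame that is an $e^{\sqrt n}$-dependency is entrywise within $e^{-\sqrt n}$ of a matrix that $\alpha$-passes all of them.*

**Proof.** Give $G$ independent rows with density proportional to $e^{-|g|}$, which is at most $1$. Put $s=\lfloor\alpha m/r\rfloor$. If $G$ does not pass a test, greedy selection gives at least $(\alpha\pi m^r)^s$ sequences of $s$ disjoint failing tuples.

In such a sequence, mark each tuple independently with probability $1/2$. A marked tuple receives at least half of its sum from indices outside the marked tuples with probability at least $1/2$. Thus some subfamily of at least $s/4$ tuples has all its sums greater than $1$ using only indices outside the subfamily.

For a prescribed sequence and subfamily, conditioning on the outside rows bounds the probability by $\pi^s\varepsilon^{s/4}$. By Markov's inequality, $G$ does not pass with probability at most $(2\varepsilon^{1/4}/\alpha)^s$. Hence the matrices with $\sum|g_i|\le2Mm$ that do not pass all tests form a set $\mathcal S$ of measure at most $C^n(2\varepsilon^{1/4}/\alpha)^s$. Apply Lemmas 1 and 2 with $\varepsilon$ small. □

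## 4. Hyperplanes close to a vertex

Let $A$ be a vertex, $I\subseteq[n]$, $V=U_I$ and $K=|I|+1$. For $1\le L\le n$, put $\delta=L/N$ and $\kappa=L^{-1/(10K)}$. Let $z_x$ be the projection of $x$ onto $V$, and set
$$\hat x=z_x+(\delta^{-1}-1)(x\cdot v)v,$$
so that $\hat x\cdot v=t_x/L$. In the next definition and in the proof of Theorem 4, the vectors $\pm a_i$ with $i\notin I$ are not counted.

**Definition 3.** The set $I$ is *$L$-regular* if, for constants $c,C$ depending on $K$, the following hold.

- (R1) The sum of $(1+|z_x|)^4$ over all $x$ with $|t_x|\le L(1+|z_x|)$ is at most $CL$.
- (R2) A ball of radius $\kappa$ in $V$ contains at most $C\kappa^KL$ points $\hat x$ if its centre has length at most $1/\kappa$. It contains at least $c\kappa^KL$ of them if its centre has length at most $2$.
- (R3) Any $r\le6$ distinct hyperplanes with $|t_x|\le L$ satisfy $s_{\min}(z_{x_1},\dots,z_{x_r})\ge1/L$.

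**Theorem 4.** *Fix a positive integer $q$ and a sufficiently large $K$. For a random vertex, a given set $I$ of size $K-1$ is $L$-regular with probability $1-O(L^{-q})$, uniformly in $1\le L\le n$.*

**Proof.** Put $p=32q$ and $\theta=e^{-c_0n/(4p)}$. Take $K\ge8p$ so large that Lemma 3 applies with this $\theta$ and with $K-2p$ in place of $K$. We may assume that $L$ is large.

Let $B$ have rows $a_i$, $i\notin I$, and restrict all expectations to the event of Lemma 4. Until Step 5, we replace $v$, also in $\hat x$, by a uniformly random unit vector $u\in V$. For sign vectors $x_1,\dots,x_r$, write $Z=(z_{x_1},\dots,z_{x_r})$, and let $\bar Z$ be its smoothed version. For $r<K$, a change of variables in the unit ball gives
$$\mathbb P_u(\|Z^Tu\|_\infty\le\lambda)\le C\lambda^r/\operatorname{vol}Z.\tag{2}$$
Since $\varrho$ is dominated by a Gaussian, $\mathbb E(\operatorname{vol}\bar Z)^{-2}\le C$ for $r\le K-2$, and $\mathbb E(\operatorname{vol}\bar Z)^{-1}\le C$ for $r=K-1$.

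*Step 1: nearly dependent tuples.* Call a tuple *robust* if each column of $Z$ has distance at least $\theta$ from the span of its predecessors. For $r\le2p$, Theorem 3 bounds the moment of order $-4p$ of each of these distances, restricted to values at least $\theta$. Hölder's inequality gives $\mathbb E[(\operatorname{vol}Z)^{-2};\text{robust}]\le C$. By (2) and Cauchy–Schwarz, for every event $\mathcal F$ concerning $(B,x_1,\dots,x_r)$,
$$\mathbb E\,\#\{\text{robust tuples in }\mathcal F\text{ with }\|Z^Tu\|_\infty\le\lambda\}\le C(N\lambda)^r\,\mathbb P(\mathcal F)^{1/2}.\tag{3}$$

Call $x$ *near* if $|x\cdot u|\le n^2\delta$. Let $\Omega$ be the event that appending any set of at most $p$ near hyperplanes to $B$ gives a matrix satisfying the conclusion of Lemma 3. On $\Omega$, all tuples of at most $p$ distinct near hyperplanes are robust.

Off $\Omega$, take any robust near tuple of length at most $p$, possibly empty. Append the missing members of a violating set for as long as robustness persists. The result is a robust near tuple of length at most $2p$ with a violating subtuple. By (3) and Lemma 3, the expected number of robust near tuples of length at most $p$, counted only off $\Omega$, is negligible. In particular, so is $\mathbb P(\Omega^c)$.

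*Step 2: smoothing.* Let $\Psi(u,t,Z)$ vanish for $\|t\|_\infty>n^2$, and have size and Lipschitz constant $n^{O(1)}$. Suppose that
$$s_{\min}(Z)\ge e^{-n^{1/4}},\qquad\|Z-\bar Z\|\le ne^{-\sqrt n}.\tag{4}$$
Then $\delta^{-r}\mathbb E_u\Psi(u,Z^Tu/\delta,Z)$ changes negligibly when $Z$ is replaced by $\bar Z$. Indeed, $\bar Z^TT=Z^T$ for a matrix $T$ within $e^{-\sqrt n/2}$ of the identity. The substitution $u\mapsto Tu/|Tu|$ changes the arguments and the measure by $n^{O(1)}e^{-\sqrt n/2}$, and (2) bounds the measure of the support. By Theorem 3, condition (4) fails with negligible probability.

*Step 3: concentration.* Let $f(u,\zeta)$ be even in $\zeta$, vanish for $|\zeta|>n^2$, and have size and Lipschitz constant $n^{O(1)}$. Put $F=\sum_xf(u,\hat x)$, summed over hyperplanes. Its smoothed counterpart is
$$\bar f(u)=L\int f(u,\zeta)\,\varrho\big(\zeta-(1-\delta)(\zeta\cdot u)u\big)\,d\zeta,$$
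which also has size and Lipschitz constant $n^{O(1)}$. For $r\le p$ such functions $f_j$, and any $H(u)$ with the same bounds, Step 2 gives
$$\mathbb E\Big[H\sum_{\text{robust}}\prod_jf_j(u,\hat x_j)\Big]=\mathbb E\Big[H\prod_j\bar f_j\Big]+\text{negligible}.$$
The cases where (4) fails contribute negligibly to both sides, by (2), Cauchy–Schwarz and the inverse moment bounds.

Expand $(F-\bar f)^p$, grouping equal hyperplanes, and use Step 1 to pass between $\Omega$ and robustness. Partitions of $[p]$ with a singleton block cancel. Each other partition contributes the expectation of $\prod\overline{f^{\,j}}$, where $j$ runs over its block sizes. Thus, if $\overline{|f|^j}\le CL$ for all $j\le p$, then
$$\mathbb E[(F-\bar f)^p;\Omega]\le CL^{p/2}.\tag{5}$$

We apply (5) to the following functions, where $z$ is the vector whose stretched image is $\zeta$. All are cut off for $|z|\ge n$, which does not affect $F$.

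- A Lipschitz majorant of $(1+|z|)^4$ on $|z\cdot u|\le2\delta(1+|z|)$, of comparable size and width.
- Symmetrized bumps in $\zeta$, equal to $1$ within distance $\kappa/4$ of their centres and to $0$ beyond $\kappa/2$. The centres form a $\kappa/10$-net of the ball of radius $3/\kappa$, so there are $O(L^{1/5})$ of them. Their means are $O(L^{9/10})$, and at least $cL^{9/10}$ for centres of length at most $3$.
- The entries of $\varphi(z\cdot u/\delta)zz^T$, where $\varphi$ is a fixed even Lipschitz function with $1_{[-1,1]}\le\varphi\le1_{[-2,2]}$.

Let $\mathcal B$ be the event that $\Omega$ fails, or that $|F-\bar f|>L^{3/4}$ for one of these functions, or that some $r\le6$ distinct hyperplanes with $|x\cdot u|\le L\delta$ have $s_{\min}(Z)<1/L$. By (3) and Theorem 3, the last possibility has probability $O(L^{12-(K-5)/2})$ on $\Omega$. Hence
$$\mathbb P(\mathcal B)\le CL^{1/5-p/4}.$$

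*Step 4: weighting by vertices.* Let $S=\delta^{-1}\mathbb E_x[\varphi(z_x\cdot u/\delta)z_xz_x^T]$. Define $\bar S$ in the same way using $\bar z$, so that $\|\bar S\|\le C$. If $\Sigma_r$ denotes the sum of the principal minors of order $r$, the Cauchy–Binet formula gives
$$\Sigma_r(S)=\frac{\delta^{-r}}{r!}\,\mathbb E_{x_1,\dots,x_r}\Big[(\operatorname{vol}Z)^2\prod_j\varphi(x_j\cdot u/\delta)\Big].\tag{6}$$
Put $Q(\tau)=\Sigma_{K-1}(\bar S+\tau(S-\bar S))=\sum_jQ_j\tau^j$. For $0\le\tau\le1$, this is (6) with each column smoothed independently with probability $1-\tau$. By (2), the contribution of a given $Z$, averaged over $u$, is $O(\operatorname{vol}Z)$. Step 2 therefore shows that $\mathbb EQ(\tau)$ is constant on $[0,1]$ up to a negligible error. So $\mathbb EQ_j$ is negligible for $j\ge1$.

Off $\mathcal B$ we have $|Q_j|\le CL^{-j/4}$. Consequently $|\mathbb E[Q_j;\mathcal B]|\le CL^{-p/8}$ for $j\ge p/2$.

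For $j<p/2$, the coefficient $Q_j$ is a combination of expressions (6) with at most $j$ unsmoothed columns. Bounding the contribution of each smoothed column to the volume by its length gives $|Q_j|\le C\sum_{i\le j}\Sigma_i(S)$. By (5) and Cauchy–Schwarz, $\mathbb E[\Sigma_i(S);\mathcal B\cap\Omega]\le C\,\mathbb P(\mathcal B)^{1/2}$. Off $\Omega$, robust tuples contribute negligibly by Step 1, and the other tuples do so because their volume is negligible. Altogether,
$$\mathbb E[\Sigma_{K-1}(S);\mathcal B]\le CL^{1/10-p/8}.\tag{7}$$

*Step 5: conclusion.* In (6), take the $x_j$ to be the vectors $a_i$, $i\in I$. With probability $1-O(L^{-q})$, we have $\operatorname{vol}Z\ge L^{-q}$ and all columns of $Z$ have length at most $1/\kappa$. This follows from $\mathbb E(\operatorname{vol}\bar Z)^{-1}\le C$ and Hoeffding's inequality.

Consider the cap $|u-v|\le\delta\kappa^2/100$. Moving from $v$ to a point of this cap moves $\hat x$ by at most $|z_x|\kappa^2/50$, and always $|z_x|\le|\hat x|$. Suppose some $u$ in the cap is outside $\mathcal B$. Then the first function of Step 3 gives (R1), and the bumps give (R2). By (R1), $|t_x|\le L$ implies $|x\cdot u|\le L\delta$, which gives (R3).

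So if $I$ is not regular, the whole cap lies in $\mathcal B$. The product in (6) equals $1$ on the cap, so such a vertex has weight at least $cL^{-2q}\kappa^{2K}=cL^{-2q-1/5}$ in (7). Since $p=32q$, these vertices have probability $O(L^{-q})$. □

Call a vertex *$(L,k)$-regular* if every set of at most $k$ indices lies in an $L$-regular set of size $K-1$. Let $k$ be fixed and $n^c\le L\le n$. By Theorem 4, for a suitable fixed $K$, all but $O(n^{-3}\Lambda)$ vertices are $(L,k)$-regular. Condition (R1) immediately gives the following.

**Observation 1.** *Let $A$ be $(L,k)$-regular, $|I|\le k$, $w\in U_I$ and $N|w-v|\le L$. Apart from the $a_i$ with $i\notin I$, at most $CL$ hyperplanes satisfy $N|x\cdot w|\le L$.*

**Observation 2.** *Let $y_1,\dots,y_k$ have offsets of modulus at most $n$. Suppose that for at least half of the sets $I$ of size $K-1$, we have $s_{\min}(z_{y_1},\dots,z_{y_k})\ge c$ and $|z_{a_i}|\le C$ for $i\in I$. If also $\sum|g_i|\le Cn$, then the Gale matrix is an $M$-frame for a constant $M$.*

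Indeed, fix a unit $\alpha$ and project (1) onto $U_I$. Each of these sets $I$ must contain an index with $|g_i\cdot\alpha|\ge c'$, so there are at least $n/(2K)$ such indices. Note that $\mathbb E|z_{a_i}|^2=K+o(1)$, so the condition on the $a_i$ holds with probability arbitrarily close to $1$ when $C$ is large.

Define $\chi_i=1+\max_{y\notin A}|y\cdot e_i|/\max(1,|t_y|)$.

**Lemma 6.** *For all $R\ge1$ and $\varepsilon>0$ there is $M$ such that all but $\varepsilon\Lambda$ vertices have the following properties. The sums $\sum|\xi_i|^{3/2}$ and $\sum\chi_i^6$ are at most $Mn$. At most $M$ hyperplanes outside $A$ have $|t_y|\le R$, and the Gale matrix of any $r\le6$ of them is an $M$-frame.*

**Proof.** The number $1/|\xi_i|$ is the distance from $a_i$ to the span of the other rows. By Theorem 3, all $|\xi_i|\le n$ with probability $1-o(1)$, and $\mathbb E[|\xi_i|^{3/2};|\xi_i|\le n]\le C$. By (R1), $\mathbb P(\chi_i>CL)\le CL^{-7}$, while $\chi_i\le1+\sqrt d$. Markov's inequality bounds both sums. For the rest, use (R1), (R3) and Observation 2 with a large constant $L\ge R$, noting that $|g_i|\le CR\chi_i|\xi_i|$ for $i\le n$. □

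## 5. The upper bound

Fix a generic vector $o\in\mathbb R^d$. Call a chamber *finite* if $o\cdot w>0$ for all nonzero $w$ in its closure. By Schläfli's bound, at most $2\sum_{j<n}\binom{N-1}j=O(n\Lambda/N)$ chambers meet $o^\perp$. By central symmetry, it suffices to count finite simplicial chambers.

**Claim 2.** *A set $X$ of $n+2$ hyperplanes contains all the facets of at most two finite simplicial chambers.*

**Proof.** We may assume that $X$ spans $\mathbb R^d$. Let $\sum\lambda_ix_i=0$ be its linear dependency, and write $o=\sum o_ix_i$. Suppose a finite chamber is given by $\epsilon_ix_i\cdot w>0$, $i\ne l$. Then $\lambda_l\ne0$ and $\epsilon_i(o_i-o_l\lambda_i/\lambda_l)>0$, so $l$ determines the chamber.

Since $x_l$ does not cut the chamber, the nonzero numbers $\epsilon_i\lambda_i$ have one sign. Hence $o_l/\lambda_l$ is the strict maximum or the strict minimum of the ratios $o_i/\lambda_i$ with $\lambda_i\ne0$. □

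**Proof of the upper bound in Theorem 1.** Let $L=n^{\varepsilon/5}$, where we may assume $\varepsilon<1$. A finite simplicial chamber is a simplex in the chart $o\cdot w=1$. Assign to it the vertex $A$ formed by the facets at its lowest corner, with respect to a generic linear function. This assignment is injective, because $A$ determines the tangent cone at that corner. Discarding $O(n^{-3}\Lambda)$ chambers, we may assume that $A$ is both $(L,2)$-regular and $(L^2,2)$-regular.

Orient $v$ towards the chamber and let $x$ be its remaining facet. Fix $i<j$. Write the points of $U=U_{\{i,j\}}$ with $w\cdot v=1$ as $w=v+\delta\zeta$, so that $y\cdot w=\delta\,\hat y\cdot(v+\zeta)$. By (R2), for each unit $e\in U\cap v^\perp$, some hyperplane $y\notin A$ has $\hat y=v-e+o(1)$.

Taking $e$ along the two edges of the chamber at $v$ in $U$ shows that both end at points with $|\zeta|\le2$. The line through their endpoints is cut out by $x$. Taking $e$ along this line gives a hyperplane $y$ that crosses it at a point with $|\zeta|\le3$.

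Thus $A'=(A\setminus\{a_i,a_j\})\cup\{x,y\}$ is a vertex. By (R1), the offsets of $a_i,a_j$ at $A'$ have modulus at most $CL^{5/4}\le L^2/2$. By Observation 1 at scale $L^2$, at most $CL^2$ hyperplanes outside $A'$ have such offsets.

There are therefore at most $CL^4\Lambda$ possibilities for $(A',\{a_i,a_j\})$. Each chamber gives $\binom n2$ of them, and by Claim 2 each comes from at most two chambers. Hence $|\mathcal T_n|\le CL^4n^{-2}\Lambda$, as required. □

## 6. The lower bound

We start with $n+5$ hyperplanes close to a vertex. Removing a suitable pair leaves $n+3$ hyperplanes that are almost concurrent. Removing a second pair leaves a simplex so small that no other hyperplane cuts it.

Call an $M$-frame *admissible* if it is an $e^{\sqrt n}$-dependency of the vertex under consideration. By (1), all the Gale frames below and their projections are admissible. We apply Lemma 5 a bounded number of times, and discard the $o(\Lambda)$ vertices for which an application fails. We use three conventions.

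- A test forbids a condition by setting $f_i=\infty$ on it.
- Weights in tests are rounded up to integers with sum $O(n)$, so $C^n$ tests cover all possibilities.
- The quantities tested are $n^{O(1)}$-Lipschitz at the frames considered, and all thresholds are at least $n^{-O(1)}$. We run the tests with thresholds relaxed by a factor of $2$. The conclusion of Lemma 5 then holds for the frame itself.

### 6.1. Removing hyperplanes

Given an admissible frame and $0\ne b\in\mathbb R^k$, rotate so that $b$ points along the last axis. Write $g_i=(h_i,\ell_i)$ with $h_i\in\mathbb R^{k-1}$.

**Definition 4.** Let $2\le r<k$. A tuple $(g_1,\dots,g_r)$ is a *$(C,\sigma)$-candidate* if:

- $|g_j|\le C$ and $|h_j|\ge1/C$ for all $j$;
- the distance from $h_j$ to the span of its predecessors is at least $1/C$ for $j<r$, and at most $\sigma$ for $j=r$.

Write $g_r-\sum_{j<r}\lambda_jg_j=(h^*,\Delta)$ with $h^*\perp h_1,\dots,h_{r-1}$. The candidate is *$\eta$-sound* if $|h^*|\ge\eta\sigma$ and $|\Delta|\ge\eta$.

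Candidates have measure $O(\sigma^{k-r})$, and unsound ones have measure $O(\eta\sigma^{k-r})$. Both sets are invariant under rotations of $\mathbb R^{k-1}$. A sound candidate spans a volume at least $\eta C^{1-r}$, so its least singular value is at least a constant. It also satisfies
$$0<\operatorname{dist}(b,\operatorname{span}(g_1,\dots,g_r))\le\sigma|b|/\eta.\tag{8}$$

**Claim 3.** *If $C/m\le\sigma^{k-r}\le1$, an $M$-frame has at least $c\sigma^{k-r}m^r$ $(2M^2,\sigma)$-candidates avoiding any given $m/(4M)$ indices.*

**Proof.** For each unit $\alpha\in\mathbb R^{k-1}$, at least $m/(4M)$ available indices have $|h_i\cdot\alpha|\ge1/M$ and $|g_i|\le2M^2$. Choose the first $r-2$ indices successively, with $\alpha$ orthogonal to the earlier choices. Project the next pool onto the orthogonal complement of these choices. Divide it by direction into $O(\sigma^{r-k})$ classes of angular diameter at most $\sigma/(2M^2)$. By Cauchy–Schwarz, at least $c\sigma^{k-r}m^2$ pairs lie in a common class, and each completes a candidate. □

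**Lemma 7.** *Fix $M,k$, $r\ge2$ and $0<\gamma<k-1-r$. There are $\eta,c,C$ such that the following holds for any prescribed $\sigma$ with $C/m\le\sigma^{k-r}\le1$. Let $G$ be an admissible $M$-frame with $|h_i|\ge n^{-3}$, and let $\omega_i\ge1$ satisfy $\sum\omega_i^\gamma\le Mm$. Then, outside any given $m/(8M)$ indices, there are at least $c\sigma^{k-r}m^r$ $\eta$-sound $(C,\sigma)$-candidates $J$ with*
$$\sum_{i\notin J}\Big(\frac{\omega_i|h_i|}{\operatorname{dist}(h_i,\operatorname{span}h_J)}\Big)^\gamma\le Cm.\tag{9}$$

**Proof.** For a uniformly random candidate, $\operatorname{span}h_J$ is a uniformly random subspace of codimension $k-1-r>\gamma$. So the $i$-th term of (9) has mean $O(\omega_i^\gamma)$, whatever $h_i\ne0$ is. By Markov's inequality, requiring (9) and soundness is an $\varepsilon$-test of size $O(\sigma^{k-r})$. Here $\varepsilon$ is arbitrarily small when $C$ is large and $\eta$ is small, independently of $\sigma$. Apply Lemma 5 with small $\alpha$, and then Claim 3. □

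**Lemma 8.** *Let $G$ be an admissible $M$-frame with three columns, and let $S$ index its nonzero rows. For $i\in S$, suppose $|h_i|\ge n^{-3}$ and $q_i\ge|g_i|$, where*
$$\sum_Sq_i\le Mm,\qquad\sum_S(q_i/|h_i|)^{3/2}\le Mm.$$
*Then at least $cm$ pairs $l,l'\in S\cap[n]$ have the following property. In the space $\{s\in\mathbb R^S:\sum s_ig_i=b\}$, the hyperplanes $s_i=0$, $i\ne l,l'$, bound a simplex on which $s_l$ and $s_{l'}$ do not change sign and*
$$|s_l|+|s_{l'}|+\sum_Sq_i|s_i|\le C|b|.$$

**Proof.** Put $W_i=\lceil q_i/|h_i|\rceil$. Then $|\ell_i|\le W_i|h_i|$ and $\sum W_i^{3/2}\le Cm$. The tests below ignore rows with $h_i=0$ or $|\ell_i|>2W_i|h_i|$. Angles are taken between lines.

*Finding triangles.* Take $\sigma=C/m$ in Claim 3, and consider a sound candidate $(j,j')$. By (8), after a rotation of the $h$-plane, $g_j$ and $g_{j'}$ are orthogonal to a point $(0,1,H)$ with $0<H\le C/m$. In the plane of points $(X,1,Y)$, each $g_i^\perp$ has equation $h_{i1}X+h_{i2}+\ell_iY=0$. For $R\ge1$, let
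$$\mathcal R=\{0\le Y\le H,\ |X|\le2R(H-Y)\}.$$
If $g_i^\perp$ meets $\mathcal R$, then $|h_{i2}|\le H(2R+W_i)|h_i|$. Hence $\angle(h_i,h_j)\le C_1(R+W_i)/m$, with $C_1$ independent of $R$. Besides soundness, we require that:

1. no $i\ne j,j'$ with $W_i>R$ has $\angle(h_i,h_j)\le2C_1W_i/m$;
2. at most $R'$ indices have $\angle(h_i,h_j)\le6C_1R/m$.

By rotation invariance, these requirements exclude a proportion $O(R^{-1/2}+R/R')$ of the measure of candidates. Choosing $\eta$, $R$ and $R'$ in this order, Lemma 5 and Claim 3 give $cm$ sound candidates satisfying both.

For such a candidate and large $R$, every line meeting $\mathcal R$ has $|\ell_i|\le R|h_i|$ and $|h_{i1}|\ge|h_i|/2$. It therefore stays in $\mathcal R$ as it descends to $Y=0$. Choose a lowest crossing of two distinct lines in $\mathcal R\cap\{Y>0\}$, and two consecutive lines $l,l'$ through it. With $Y=0$ they bound a triangle that no line cuts, since a cutting line would give a lower crossing or lie between them.

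By requirement 2, each index occurs as $l$ or $l'$ for only $O(1)$ candidates. So we obtain $cm$ pairs, and may discard those meeting any sufficiently small proportion of the indices.

*Discarding degenerate pairs.* Discard the indices $i>n$, those with $q_i>C$, and those with $|h_i|<c$. The last are few by Lemma 5 with $r=1$. Each remaining pair is a $(C,C/m)$-candidate. Let $u$ be a unit normal to $g_l,g_{l'}$. We require soundness, and also
$$|u\cdot g_i|\ge\eta'W_i|h_i|/m\qquad\text{for all }i\in S\setminus\{l,l'\}.$$
For a sound candidate, $|u_3|\le C/m$ by (8). Since $W_i=O(m^{2/3})$, we get $|u_3\ell_i|=o(|h_i|)$. Under a random rotation of the candidate, the $i$-th inequality thus fails with probability $O(\eta'W_i/m)$. These probabilities sum to $O(\eta')$, so Lemma 5 leaves $cm$ pairs.

*The simplex.* Eliminating $s_l$ and $s_{l'}$ leaves the single equation $\sum s_i(u\cdot g_i)=u\cdot b$, where $0<|u\cdot b|\le C|b|/m$. The coordinate hyperplanes therefore bound a simplex. Its $i$-th corner is supported on $\{i,l,l'\}$ and has $s_i=(u\cdot b)/(u\cdot g_i)$. Hence $q_i|s_i|\le C|b|$, and soundness gives $|s_l|,|s_{l'}|\le C|b|$. These bounds extend to the simplex by convexity.

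The cone over our triangle is given by nonnegativity of $\epsilon g_l$, $\epsilon'g_{l'}$ and $b$, for some signs $\epsilon,\epsilon'$. Since $g_i^\perp$ does not cut it, one of $\pm g_i$ is a nonnegative combination of these three vectors. The coefficient of $b$ is positive, because $u\cdot g_i\ne0$. Solving for $b$ gives $\epsilon s_l\le0$ and $\epsilon's_{l'}\le0$ at every corner. □

### 6.2. Vertices with five suitable hyperplanes

For a Gale matrix with $b\ne0$, define
$$\omega_i=\frac{|\xi_i|+|g_i|}{|h_i|},\qquad\Phi=\sum_i\omega_i^2.$$
Since $|\xi_i|+|g_i|\ge d^{-1/2}$, a bound $\Phi\le Cn$ implies $|h_i|\ge c/n$.

**Lemma 9.** *There are constants $R,c_1>0$ such that at least $c_1\Lambda$ vertices have five further hyperplanes with $0<|b|\le R$ and $\Phi\le Rn$.*

**Proof.** We first bound $\Phi$ for a longer tuple with offsets of order $L=n^{1/6}$, and then reduce the offsets.

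*A longer tuple.* Let $Y$ be the set of hyperplanes with $L/2\le|t_y|\le L$. If $I$ is $L$-regular, then (R1) and (R2) give $cL\le|Y|\le CL$. For a uniform $y\in Y$ they also give $\mathbb E|z_y|^4\le C$ and
$$\mathbb P(\operatorname{dist}(\hat y,H)\le\rho)\le C\rho^{1/K}\tag{10}$$
for every proper subspace $H$ of $U_I$ and all $\rho\ge\kappa$. To see (10) for $\rho\le1$, cover the part of the slab with $|\hat y|\le\rho^{-1/K}$ by balls of radius $\kappa$, and use the moment bound for the rest.

Let $A$ be $(L,1)$-regular, and choose $y_1,\dots,y_k\in Y$ independently. For $i\le n$, put $\rho_i=|h_i|/|\xi_i|$. This is the distance from $(\hat y_r\cdot e_i)_r$ to the line spanned by $(\hat y_r\cdot v)_r$. If $\rho_i\le\rho$, then $|\hat y_r\cdot(e_i-\lambda v)|\le3\rho$ for all $r$, where $\lambda=(\hat y_1\cdot e_i)/(\hat y_1\cdot v)$. By (10),
$$\mathbb P(\rho_i\le\rho)\le C\rho^{(k-1)/K}\qquad(\rho\ge\kappa).$$
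Fix $k\ge7$ so large that all $\rho_i\ge\kappa$ with probability $1-o(1)$, and $\mathbb E[\rho_i^{-4};\rho_i\ge\kappa]\le C$. Cauchy–Schwarz gives $\mathbb E[\omega_i^2;\rho_i\ge\kappa]\le C$. For $i>n$ we have $\omega_i\le C$, since the coordinates of $b$ have comparable moduli.

Next, $\mathbb E|g_i|\le C|\xi_i|$ for $i\le n$, and $\sum|\xi_i|$ is controlled by Lemma 6. Now use (10) with a new, larger $K>k+1$. It shows that, with probability close to $1$, each $z_{y_r}$ is bounded and has distance at least $c$ from the span of $v$ and its predecessors. Observation 2 therefore applies. We obtain $c\Lambda L^k$ choices of $(A,y_1,\dots,y_k)$ with an admissible Gale frame and $\Phi\le Cn$.

*Reducing the offsets.* Apply Lemma 7 with $r=k-5$, $\gamma=2$ and $\sigma=1/L$, avoiding the indices $i>n$ and those with $|\xi_i|>C$. This gives $cL^{-5}n^{k-5}$ tuples $J$. By the frame property, each has $cn^5$ completions by a five-tuple $J'$ of such indices for which the matrix $g_I$, $I=J\cup J'$, is bounded and has bounded inverse.

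Since $g_I$ is invertible, $A'=\{x_i:i\notin I\}$ is a vertex. Its point $w$ has slacks determined by $\sum_Is_jg_j=b$. Thus $|s|$ and $N|w-v|$ are at most $C_2L$, and (8) gives $0<|s_{J'}|\le C$.

Use primes for the data of $A'$ with the five hyperplanes $x_j$, $j\in J'$. Then $0<|b'|\le C$. For $i\notin I$, write $g_i=\sum_I\lambda_jg_j$. The vector $\xi_i-\sum_I\lambda_j\xi_j$ has product $1$ with $x_i$, product $-\lambda_j$ with $x_j$ for $j\in I$, and product $0$ with the other $x_l$. Its projection onto $w^\perp$ is $\xi_i'$. Therefore
$$|\xi_i'|+|g_i'|\le C(|\xi_i|+|g_i|).$$
This also holds for $i\in J'$, where $|g_i|\ge c$.

By (1), $|h_i'|$ is the largest coefficient of $x_i$ in an exact dependency among the $x_l$, $l\notin J$, whose coefficient vector on $J'$ has length at most $1$. For a unit $\alpha$ orthogonal to $b$ and $g_J$, the vector $G\alpha$ is an exact dependency that vanishes on $J$ and is bounded on $J'$. Hence $|h_i'|\ge c\operatorname{dist}(h_i,\operatorname{span}h_J)$, and (9) gives $\Phi'\le Cn$.

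*Counting.* We have made $c\Lambda L^{k-5}n^k$ choices, and may assume that $A$ is $(2C_2L,k)$-regular. By Observation 1, at most $CL$ hyperplanes outside $A'$ have offsets of modulus at most $C_2L$ at $A'$. Given $A'$ and its five-tuple, there are at most $n^k$ possibilities for the $y_r$ and $CL^{k-5}$ for $x_J$. These determine the original choice. So there are $c\Lambda$ pairs consisting of a vertex and a five-tuple as in the statement, for some constant $R$.

Let $\nu(A')$ count the hyperplanes outside $A'$ with $|t_y|\le R$. Our vertices have $\nu\le CL$, and each occurs in at most $\nu^5$ pairs. Theorem 4 gives $\mathbb P(\nu>C\lambda)\le C\lambda^{-6}$ for $R\le\lambda\le n$. Thus the vertices with $\nu>M$ account for $O(\Lambda/M)$ pairs. Taking $M$ large completes the proof. □

### 6.3. Construction of the chambers

**Proof of the lower bound in Theorem 1.** At least $c_1\Lambda/2$ vertices satisfy both Lemma 9 and Lemma 6. Fix a five-tuple for each. Put $q_i=\chi_i|\xi_i|+|g_i|$, with $\chi_i=1$ for $i>n$. Hölder's inequality gives
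$$\sum q_i\le Cn,\qquad\sum(q_i/|h_i|)^{3/2}\le\sum(\chi_i\omega_i)^{3/2}\le Cn.$$
Let $\sigma$ be a small constant, to be chosen last. Apply Lemma 7 with $k=5$, $r=2$, $\gamma=3/2$ and weights $q_i/|h_i|$. This gives $c\sigma^3n^2$ pairs $J=(j,j')$. We avoid the indices $i>n$, those with $q_i>C$, and the further small sets specified below.

Write $g_{j'}-\lambda g_j=(h^*,\Delta)$ as in Definition 4. Let $s^0$ be supported on $J$, with
$$s^0_{j'}=|b|/\Delta,\qquad s^0_j=-\lambda|b|/\Delta.$$
Both entries have modulus between $c|b|$ and $C|b|$, and $|b-\sum s_i^0g_i|\le C\sigma|b|$.

Project the frame and $b$ onto the orthogonal complement of $g_j,g_{j'}$. By (8) and (9), Lemma 8 applies, and the projection of $b$ has length at most $C\sigma|b|$. We obtain $cn$ simplices in the chart $w\cdot v=1$. Each is bounded by the $n+1$ hyperplanes $x_i$, $i\ne j,j',l,l'$, and is not cut by $a_l$ or $a_{l'}$. Solving for $s_j$ and $s_{j'}$ shows that on each simplex
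$$\sum_iq_i|s_i-s_i^0|\le C\sigma|b|.\tag{11}$$
For small $\sigma$, it follows that $a_j$ and $a_{j'}$ do not cut it either.

Let $y$ be a hyperplane other than $x_1,\dots,x_{n+5}$, and put $\mu_i=y\cdot\xi_i$. By (11), on the simplex
$$|Ny\cdot w-\psi_y|\le C\sigma|b|\max(1,|t_y|),\qquad\text{where }\ \psi_y=t_y+\frac{|b|(\mu_{j'}-\lambda\mu_j)}\Delta.\tag{12}$$

*Distant hyperplanes.* Choose a large constant $L_0$. By Theorem 4, after discarding $c_1\Lambda/8$ vertices, all but a small proportion of the indices lie in $L_0$-regular sets. We make $J$ avoid the others. Put $R'=CL_0^2$. By (R1), $|t_y|>R'$ implies $|y\cdot e_i|<|t_y|/L_0$ for $i\in J$. For large $L_0$, this gives $|\psi_y|\ge|t_y|/2$.

*Close hyperplanes.* By Lemma 6, after discarding another $c_1\Lambda/8$ vertices, at most a constant number $M'$ of hyperplanes $y$ have $|t_y|\le R'$. Adding any one of them to the five-tuple gives an admissible frame whose first $n$ rows are $(g_i,\mu_i)$. We make $J$ avoid the few indices with $|\mu_i|>C$ for one of these $y$.

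Among sound candidates with bounded $\mu_j,\mu_{j'}$, forbid $|\psi_y|<\eta'|b|$. Given the other coordinates, this condition confines $\mu_{j'}$ to an interval of length $O(\eta')$. It can occur only when $t_y/|b|$ is bounded, and we round this parameter to a multiple of $1/n$. We thus have $O(n)$ tests, each an $O(\eta')$-test of size $O(\sigma^3)$.

By Lemma 5, we can choose $\eta'>0$ independently of $\sigma$ so that, for all $M'$ hyperplanes together, the deleted indices are few enough to be avoided and fewer than half of our pairs fail. The remaining pairs satisfy $|\psi_y|\ge\eta'|b|$ for all close $y$.

Now choose $\sigma$ small. By (12), no further hyperplane meets any of the remaining simplices, and every distant hyperplane satisfies $N|y\cdot w|\ge R'/4$ on them. Each simplex therefore spans a simplicial chamber, and we have at least $c\Lambda n^3$ constructions.

It remains to bound how often one chamber occurs. Fix a unit vector $w$ in it. The four removed hyperplanes satisfy $N|x\cdot w|\le C$, with $C$ independent of $L_0$. Since $L_0$ is large, at most $M'+4$ non-facet hyperplanes satisfy this inequality. Thus there are $O(1)$ choices for the removed hyperplanes, and at most $d^5$ choices for the five-tuple among the facets. These determine the construction. By Theorem 2,
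$$|\mathcal T_n|\ge c\Lambda n^3/n^5=c\Lambda/n^2.\qquad\square$$

## 7. Concluding remarks and open problems

We have shown that a proportion $n^{-2+o(1)}$ of all threshold functions have minimum specification number. The two bounds still differ by a factor $n^{o(1)}$. We do not know whether $n^2\,n!\,|\mathcal T_n|/2^{n^2}$ is bounded, or whether it converges. Our argument also gives no explicit description of the functions that it counts, and finding such a description remains open.

## References

[1] M. Anthony, Chamber geometry and specification numbers of Boolean threshold functions, arXiv:2606.29477, 2026.

[2] M. Anthony, G. Brightwell, J. Shawe-Taylor, On specifying Boolean functions by labelled examples, Discrete Appl. Math. 61 (1995) 1–25.

[3] S.A. Goldman, M.J. Kearns, On the complexity of teaching, J. Comput. Syst. Sci. 50 (1995) 20–31.

[4] S.-T. Hu, Threshold Logic, Univ. of California Press, 1965.

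[5] S. Janson, A. Ruciński, The deletion method for upper tail estimates, Combinatorica 24 (2004) 615–640.

[6] J. Kahn, J. Komlós, E. Szemerédi, On the probability that a random ±1-matrix is singular, J. Amer. Math. Soc. 8 (1995) 223–240.

[7] V. Lozin, I. Razgon, V. Zamaraev, E. Zamaraeva, N. Zolotykh, Specifying a positive threshold function via extremal points, in: Proceedings of the 28th International Conference on Algorithmic Learning Theory, 2017, pp. 208–222.

[8] V. Lozin, V. Zamaraev, E. Zamaraeva, N.Yu. Zolotykh, On Boolean threshold functions with minimum specification number, Inf. Comput. (2022) 104926.

[9] A.M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, J. Comb. Theory, Ser. A 47 (1988) 124–133.

[10] M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, Commun. Pure Appl. Math. 62 (2009) 1707–1739; arXiv:0802.3956.

[11] R.W. Shannon, Simplicial cells in arrangements of hyperplanes, Geom. Dedicata 8 (1979) 179–187.

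[12] K. Tikhomirov, Singularity of random Bernoulli matrices, Ann. Math. 191 (2020) 593–634.

[13] X. Xie, Boolean threshold functions, neuron capacity, and memory retrieval, arXiv:2609.29756, 2026.
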